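# A Reflection Proof of the Vertex Theorem for Design under Uncertainty with Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given for the vertex theorem of Halemane and Grossmann, which concerns the max-min-max feasibility problem on a box of parameters, with constraints jointly convex in the controls and the parameters. It is shown that the vertex nearest to any global solution is again a global solution. The proof reflects that vertex through the solution and averages two controls. It uses no induction, no representation of a point by vertices, and no cited result. The same inequality shows that a global solution exists, once an upper bound on the problem is known. That bound is immediate for continuous constraints, and is otherwise supplied by a classical argument.

## Scope

A plant is feasible under uncertainty when its controls can be adjusted to meet the specifications at every parameter value in a given box. Halemane and Grossmann (1982) showed that, for jointly convex constraints, the hardest parameter value can be found among the vertices. This result, their Theorem 2, makes the feasibility test finite and justifies their design algorithms. The aim of this paper is to obtain it directly from the definition of convexity, using only three parameter points, whatever the dimension of the box.

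## Conclusions and Significance

Every point of a box lies halfway between its nearest vertex and another point of the box. For jointly convex constraints this observation has the following consequences:

1. A critical point remains critical when each coordinate is rounded to its nearer bound.
2. For any point at which the feasibility function is finite, this rounding at most doubles the gap to the global maximum.
3. Every strict local solution is a vertex, although other local solutions need not be.

## Introduction

The original proof shows in turn that the largest constraint is convex, that minimizing over the controls preserves convexity, that local maxima occur at extreme points, and that those points are vertices.

Shorter proofs are well known. One writes a parameter value as a convex combination of vertices, combines the controls of those vertices with the same weights, and applies Jensen's inequality. Equivalently, one notes that the parameter values at which some control keeps all constraints below a given level form a convex set, which contains the box if it contains the vertices. Another proof moves one coordinate at a time to a bound. That idea underlies the one-dimensional convexity conditions of Bandler (1974) and of Swaney and Grossmann (1985). Vertex reductions for general polytopes under quasi-convexity are given by Takeda, Taguchi and Tütüncü (2004) and by Carrizosa, Goerigk and Schöbel (2016, Theorem 5).

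Each of these short proofs must rebuild the box from its vertices, through a convex-hull representation or through one step for each coordinate. The proof below omits this step.

Its ingredients have classical relatives. Prolonging a segment beyond a maximizer is the device in Rockafellar (1970, Theorem 32.1), where it shows that a convex function with a relative interior maximum is constant. Averaging two controls is the usual reason why partial minimization preserves convexity. The cancellation in Theorem 2 below is a scalar form of the cancellation law of Rådström (1952). What is contributed here is the choice of the nearest vertex, with which a single midpoint inequality finishes the proof. I do not know of an earlier proof of the vertex theorem in this form.

## Mathematical Formulation

The design $d$ is fixed and is omitted from the notation. The parameters range over the box

$$T=\{\theta\in\mathbb R^p \mid \theta^L\le\theta\le\theta^U\}, \tag{1}$$

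whose set of vertices is $V$. The controls $z$ range over a nonempty convex set $Z$, which may be all of $\mathbb R^n$. The constraint functions $f_j(z,\theta)$, $j\in J=\{1,\dots,m\}$, are real-valued on $Z\times T$. The max-min-max problem is

$$\max_{\theta\in T}\ \psi(\theta),\qquad \psi(\theta)=\inf_{z\in Z}\ \max_{j\in J} f_j(z,\theta). \tag{2}$$

The infimum need not be attained, so the feasibility function $\psi$ takes values in $[-\infty,\infty)$. A global solution of (2) is called a critical point.

Halemane and Grossmann take the global operators in (2) as given, and locate the solution. Theorem 1 below is their statement, with the vertex identified. Theorem 2 adds that a solution always exists.

## Location of the Critical Point

**Theorem 1.** *Let the functions $f_j$ be jointly convex in $z$ and $\theta$. If $\theta^c$ is a global solution of (2), then so is a vertex of $T$ nearest to $\theta^c$. In particular, a unique global solution is a vertex.*

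**Proof.** Given $\theta\in T$, round each coordinate to its nearer bound, breaking ties in any way. Call the resulting vertex $v$, and put $\theta'=2\theta-v$. Each coordinate of $\theta$ is at most halfway from $v_i$ to the opposite bound, so doubling that displacement leaves $\theta'$ in $T$.

For any two controls $z,z'$, convexity gives

$$2\psi(\theta)\ \le\ 2\max_j f_j\Big(\frac{z+z'}{2},\frac{v+\theta'}{2}\Big)\ \le\ \max_j f_j(z,v)+\max_j f_j(z',\theta').$$

Taking the infimum over $z$ and over $z'$,

$$2\psi(\theta)\le\psi(v)+\psi(\theta'). \tag{3}$$

For $\theta=\theta^c$ we have $\psi(\theta')\le\psi(\theta^c)$, and therefore $\psi(v)\ge\psi(\theta^c)$. (If $\psi(\theta^c)=-\infty$, this holds trivially.) QED.

## Existence of the Critical Point

**Theorem 2.** *If the functions $f_j$ are jointly convex in $z$ and $\theta$, then*

$$\sup_{\theta\in T}\psi(\theta)=\max_{v\in V}\psi(v). \tag{4}$$

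*Hence (2) has a global solution at a vertex.*

**Proof.** Let $M$ and $M_V$ denote the left and right sides of (4). Clearly $M_V\le M$, and we may assume $M>-\infty$. By (3), $2\psi(\theta)\le M_V+M$ for every $\theta\in T$. Thus $2M\le M_V+M$, which gives $M\le M_V$ provided that $M<\infty$.

To see that $M<\infty$, fix one control $z^0$. Since $\psi\le\max_j f_j(z^0,\cdot)$, it suffices that each $f_j(z^0,\cdot)$ be bounded above on $T$. For constraints continuous in $\theta$ this follows from compactness.

If continuity is not assumed, recall that a convex function on a segment is at most its larger end value. The coordinates of $\theta$ can therefore be moved to bounds, one after another, without decreasing $f_j(z^0,\theta)$. So this function is bounded above by the largest of its finitely many vertex values. QED.

## Discussion

The proof of Theorem 1 applies convexity once to each constraint, with weight $1/2$. It involves one vertex and two controls. The table compares it with the earlier short proofs.

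| Proof | Fact needed about the box | Use of convexity |
|---|---|---|
| Averaging vertex controls | $T$ is the convex hull of $V$ | Jensen's inequality, with $p+1$ or more points in general |
| Projecting a level set | $T$ is the convex hull of $V$ | A convex set contains all convex combinations of its points |
| Moving coordinates | Reduction to a face, repeated $p$ times | $p$ successive interpolations |
| Reflection | $2\theta-v\in T$ | One midpoint |

The simplification applies to the theorem as originally posed, and also to existence for continuous constraints. The last paragraph in the proof of Theorem 2 is the classical coordinate argument, and no simplification is claimed for it. It is needed only when neither a solution nor continuity is granted. Continuity is automatic when the constraints are finite and convex on an open convex neighborhood of $T$ (Rockafellar, 1970, Theorem 10.1). The reflection also uses the shape of the box and convexity proper, so it does not replace the results for general polytopes or quasi-convex constraints.

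Two further properties follow under the same assumption of joint convexity.

**Property 1.** *If $\psi(\theta)$ is finite and $v$ is a vertex nearest to $\theta$, then*

$$M-\psi(v)\le 2\,[M-\psi(\theta)].$$

**Proof.** Insert $\psi(\theta')\le M<\infty$ in (3) and rearrange. QED.

The factor 2 cannot be reduced, as is seen from the single constraint $f_1=\theta$ on $[0,1]$ when $\theta$ increases to $1/2$.

**Property 2.** *Every strict local solution of (2) is a vertex.*

**Proof.** Suppose that $\theta$ differs from its nearest vertex $v$. For $0<t\le1$, the points $\theta\pm t(\theta-v)$ lie between $v$ and $\theta'$, and hence in $T$. The averaging that gave (3) shows that $2\psi(\theta)$ is at most the sum of the values of $\psi$ at these two points. They cannot both have a smaller value than $\theta$, however small $t$ is. QED.

Property 3 of the original paper makes this assertion for every local solution, but a qualification is needed. For $f_1=z$ and $f_2=-z$ on $Z=\mathbb R$, the function $\psi$ is zero, and every point of $T$ is a solution. This is the kind of degeneracy set aside in Property 4 of that paper. Theorem 1 covers it without a separate case.

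## Example

The following example shows that the reflection is not a disguised expansion in finitely many vertices. Let $T$ consist of all measurable time profiles $\theta:[0,1]\to[0,1]$, and let $V$ consist of those that take only the values 0 and 1. The profile $\theta(t)=t$ is not a finite convex combination of elements of $V$, because such combinations take finitely many values. Nor can it be brought into $V$ by changing finitely many coordinates.

Pointwise rounding nevertheless gives $v\in V$ with $2\theta-v\in T$ for every $\theta\in T$. For jointly convex constraints, the proof of Theorem 1 therefore applies unchanged. If $\psi$ is bounded above, the first paragraph in the proof of Theorem 2 also gives $\sup_T\psi=\sup_V\psi$.

Boundedness cannot be dropped in this setting. By extending a basis, choose a linear functional $\ell$ on the bounded measurable functions that vanishes on those with finitely many values and equals 1 at $\theta(t)=t$. For the single constraint $f_1=\ell(\theta)$, the function $\psi$ vanishes on $V$ but not on $T$. Some use of finite dimension is thus unavoidable in Theorem 2, whereas Theorem 1 needs none.

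## Nomenclature

- $f_j$ = constraint function with index $j\in J$
- $M$, $M_V$ = supremum of $\psi$ over $T$ and over $V$
- $p$ = number of uncertain parameters
- $T$, $V$ = box of parameters and its set of vertices
- $v$ = vertex nearest to $\theta$
- $z$, $Z$ = control vector and set of admissible controls
- $\theta$, $\theta^c$ = parameter vector and critical point
- $\theta'$ = reflection of $v$ through $\theta$
- $\psi$ = feasibility function

## References

Bandler, J.W., "Optimization of Design Tolerances Using Nonlinear Programming", J. Optim. Theory Appl., 14, 99 (1974).

Carrizosa, E., M. Goerigk and A. Schöbel, "A Biobjective Approach to Robustness Based on Location Planning", arXiv:1604.01542 (2016).

Halemane, K.P. and I.E. Grossmann, "Optimal Process Design under Uncertainty", Report DRC 06-30-82, Carnegie-Mellon University (1982).

Rådström, H., "An Embedding Theorem for Spaces of Convex Sets", Proc. Amer. Math. Soc., 3, 165 (1952).

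Rockafellar, R.T., "Convex Analysis", Princeton University Press (1970).

Swaney, R.E. and I.E. Grossmann, "An Index for Operational Flexibility in Chemical Process Design. Part I: Formulation and Theory", AIChE J., 31, 621 (1985).

Takeda, A., S. Taguchi and R.H. Tütüncü, "Adjustable Robust Optimization Models for Nonlinear Multi-Period Optimization", Research Report 04-CNA-013, Carnegie Mellon University (2004).
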